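\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ug}{\underline{g}}
\newcommand{\up}{\underline{p}}

\title{A Short Stability Proof for Coded Event-triggered Control\\
of Strict-feedback Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Ji, Ge and Zhao on Coded
Event-triggered Control (CEC). The plant is a strict-feedback system of order
$n\ge2$. Its nonlinearities are bounded by unknown multiples of known smooth
functions, its control coefficients lie between positive constants, and the
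reference is bounded together with its first $n+1$ derivatives. The theorem states
that, from any initial condition, the tracking error lies in a prescribed set from
a given time on, all signals are bounded, and Zeno behavior does not occur. We keep
the controller and the range of its parameters unchanged. The proof rests on one
observation: the adaptive gains need not be compared with any unknown parameter,
because comparing them with the constant $1$ already gives enough nonlinear
damping. A single estimate, valid for all orders at once, then replaces the
recursive Lyapunov analysis. Global existence of solutions is included.
\end{abstract}

\section{Introduction}

A controller that reaches its actuator through a narrow channel should send few and
short messages, and should still meet its tracking specification. Event-triggered
control reduces the number of messages \citep{tabuada,xing17}, coding reduces their
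length \citep{xing19}, and prescribed performance control enforces the
specification \citep{br08}. \citet{jgz} combine the three in their Coded
Event-triggered Control (CEC). It sends $m$ digits per event, and it admits any
initial error by means of a Self-adjustable Prescribed Performance (SPP).

The main result of that paper is its Theorem~2, with Theorem~1 as the second-order
case. We know of no proof other than the original one. Any proof has two aspects to
deal with:
\begin{enumerate}[(i)]
\item \textbf{Boundedness.} The nonlinear damping in the controller is multiplied
by adaptive gains. These may start at zero and are pulled toward zero by leakage, so
no positive lower bound on them is available.
\item \textbf{Continuation.} The controller is singular on the performance
boundaries, and the input is switched at state-dependent times. Neither feature may
end the solution in finite time.
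\end{enumerate}

For the first aspect, \citet{jgz} build one Lyapunov function per backstepping
step. Each step splits the uncertainty term by term with Young's inequality,
collects the coefficients into an unknown parameter, introduces its estimation
error, and hands a residual to the next step. The computation is written out for
$n=2$, and the general case is obtained by analogy. Other designs avoid adaptation
altogether \citep{br14,hua}, but their stability proofs concern different
controllers and do not give the theorem.

Our argument combines two older ideas. One is that nonlinear damping gives
boundedness whatever the size of the uncertainty \citep[Section~2.5]{kkk}. The
other, from high-gain adaptive control \citep{wb}, is that the update law turns the
gain-dependent terms into the derivative of a quadratic function of the gain. The
closest argument we know is that of \citet{hou}, who apply the second idea to a
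backstepping stabilizer with nondecreasing gains and without performance
constraints or triggering. \citet{kk23} also use a dynamic gain as a damping
coefficient, and \citet{kk24} point out that an update law with leakage \citep{ik}
should not be expected to identify a parameter.

For the second aspect, \citet{jgz} exclude Zeno behavior by bounding the rate of the
control signal, as in \citet{xing17}, and leave existence of solutions implicit. We
keep this standard argument. We construct solutions event by event, as
\citet{sb} do for first-order funnel control.

Under Assumptions~\ref{a1}--\ref{a3} below, the contributions are as follows:
\begin{enumerate}[(i)]
\item The theorem is proved for the original controller and every $n\ge2$ by one
Lyapunov computation, with no recursion of estimates and no separate second-order
case.
\item The unknown virtual parameters and their estimation errors are removed from
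the analysis. The only outside result needed is the basic existence theorem for
differential equations.
\item The same computation shows that the conclusions persist when adaptation is
switched off with all gains $\hat\theta_i$ set to $1$, and when a bounded
disturbance enters the last state equation.
\end{enumerate}

\section{Problem Formulation and Preliminaries}

The problem and the design recalled in this section are due to \citet{jgz}.

\subsection{Problem Statement}

Let $n\ge2$ and $\bar x_i=(x_1,\dots,x_i)$. The plant is
\begin{equation}\label{plant}
\dot x_i=f_i(\bar x_i)+g_i(t,\bar x_i)\,x_{i+1},\quad i=1,\dots,n,
\qquad x_{n+1}:=u .
\end{equation}
Its output $x_1$ is to follow a reference $y_d$, and $e_1=x_1-y_d$.

\begin{definition}\label{d1}
Given $T>0$ and boundaries $e_l,e_u$, a trajectory solves the \emph{Entry Capture
Problem} if $-e_l(t)<e_1(t)<e_u(t)$ for all $t\ge T$.
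\end{definition}

\begin{assumption}\label{a1}
The functions $y_d,\dot y_d,\dots,y_d^{(n+1)}$ are known and bounded, and
$y_d^{(n+1)}$ is piecewise continuous.
\end{assumption}

\begin{assumption}\label{a2}
Each $f_i$ is continuous and $|f_i|\le b_i\phi_i$, with an unknown constant
$b_i\ge0$ and a known smooth function $\phi_i(\bar x_i)\ge0$.
\end{assumption}

\begin{assumption}\label{a3}
There are unknown constants such that $0<\ug_i\le g_i\le\bar g_i$.
\end{assumption}

\begin{remark}
Two usual conventions are part of these assumptions. Each function in
Assumption~\ref{a1} is an indefinite integral of the next, so only $y_d^{(n+1)}$
can jump. Each $g_i$ is measurable in $t$ and continuous in $\bar x_i$, which is
used only for the existence and continuation of solutions.
\end{remark}

\subsection{Coded Event-triggered Scheme}

The controller computes a signal $v$, and the actuator holds its last sample. With
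$t_0=0$,
\begin{equation}\label{ces}
u(t)=v(t_k)\ \text{ on }[t_k,t_{k+1}),\qquad
t_{k+1}=\inf\{t>t_k:\ |v(t)-v(t_k)|\ge h_k\}.
\end{equation}
To define $h_k$, fix an even base $p$, a length $m$, and $s_c=p^m/2$. Fix levels
$0=\pi_0<\dots<\pi_{s_c}=\infty$ and positive weights
$\omega_0,\dots,\omega_{s_c-1}$. Then $h_k=\omega_qp^q$, where
$|v(t_k)|\in[\pi_q,\pi_{q+1})$. If $v$ is continuous, then
$v(t_{k+1})=v(t_k)\pm h_k$. The sign and the index $q$ fit into $m$ base-$p$
digits, from which an actuator initialized with $v(0)$ recovers $u$ exactly. As
there are finitely many thresholds,
\begin{equation}\label{thr}
0<\up\le h_k\le\bar p
\end{equation}
for some constants $\up,\bar p$. The proof uses nothing else about the code.

\subsection{Self-adjustable Prescribed Performance}

Let $\rho(t)=(\rho_0-\rho_\infty)e^{-\varsigma t}+\rho_\infty$, where
$\rho_0>\rho_\infty>0$ and $\varsigma>0$. With $0<\delta<1$ and
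$s=\operatorname{sign}e_1(0)$, the boundaries in Definition~\ref{d1} are
\[
e_u=(\delta+s)\rho-s\rho_\infty,\qquad e_l=(\delta-s)\rho+s\rho_\infty .
\]

\begin{definition}\label{d2}
\emph{Auxiliary functions} are $C^{n+1}$ functions $\eta_u\ge\eta_l$ on
$[0,\infty)$ that vanish on $[T,\infty)$ and satisfy $\eta_u(0)>e_1(0)-e_u(0)$ and
$\eta_l(0)<e_1(0)+e_l(0)$.
\end{definition}

They exist for every $e_1(0)$. For instance, multiply the numbers
$e_1(0)-e_u(0)+\lambda\delta\rho_0$ and $e_1(0)+e_l(0)-\lambda\delta\rho_0$, with
$\lambda\ge1$, by the function equal to $e^{-Tt/(T-t)}$ on $[0,T)$ and to $0$
afterwards. The SPP boundaries $E_u=e_u+\eta_u$ and $E_l=e_l-\eta_l$ agree with
$e_u$ and $e_l$ for $t\ge T$. Since $e_u+e_l=2\delta\rho$, they satisfy
\begin{equation}\label{spp}
-E_l(0)<e_1(0)<E_u(0),\qquad E_u+E_l\ge2\delta\rho_\infty .
\end{equation}
Write $\xi_j=(y_d^{(j)},E_u^{(j)},E_l^{(j)})$ and $\xi=(\xi_0,\dots,\xi_n)$. By
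Assumption~\ref{a1} and Definition~\ref{d2}, $\xi(t)$ is bounded and Lipschitz on
$[0,\infty)$.

\subsection{Coded Event-triggered Control}

The controller has gains $\hat\theta=(\hat\theta_1,\dots,\hat\theta_n)$ as its
state. It is a function of $\chi=(\xi,x,\hat\theta)$ on the open set
$\Omega=\{\chi:-E_l<x_1-y_d<E_u\}$. The error coordinates are
\begin{equation}\label{z}
z_1=\ln\frac{E_l+e_1}{E_u-e_1},\qquad z_i=x_i-\alpha_{i-1}\quad(2\le i\le n).
\end{equation}
Thus $\dot z_1=\mu_1\dot e_1+\mu_2$, where
\[
\mu_1=\frac1{E_l+e_1}+\frac1{E_u-e_1}>0,\qquad
\mu_2=\frac{\dot E_l}{E_l+e_1}-\frac{\dot E_u}{E_u-e_1}.
\]
For constants $c_i,r_i,\sigma_i>0$, the control and update laws are
\begin{gather}
\alpha_1=-\frac{(c_1+\hat\theta_1\Phi_1)z_1}{\mu_1},\qquad
\alpha_i=-(c_i+\hat\theta_i\Phi_i)z_i\quad(2\le i\le n),\qquad v=\alpha_n,
\label{ctrl}\\
\dot{\hat\theta}_i=r_iz_i^2\Phi_i-\sigma_i\hat\theta_i,\qquad
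\hat\theta_i(0)\ge0\quad(1\le i\le n).\label{adapt}
\end{gather}
Put $\zeta_1=\mu_1z_1$ and $\zeta_i=z_i$ for $i\ge2$. Put
$a_{ij}=\partial\alpha_{i-1}/\partial x_j$, and let $\kappa_n=1$ and $\kappa_i=0$
for $i<n$. Then
\begin{equation}\label{Phi}
\begin{aligned}
\Phi_1&=(\mu_1\phi_1)^2+(\mu_1\dot y_d)^2+\mu_2^2,\\
\Phi_i&=\phi_i^2+\zeta_{i-1}^2
+\sum_{j<i}\big[(a_{ij}\phi_j)^2+(a_{ij}x_{j+1})^2\big]
+(\Delta\alpha_{i-1})^2+\kappa_i^2\quad(2\le i\le n).
\end{aligned}
\end{equation}
Here $\Delta\alpha_{i-1}$ is the computable part of $\dot\alpha_{i-1}$:
\[
\Delta\alpha_{i-1}=\sum_{j=0}^{i-1}\frac{\partial\alpha_{i-1}}{\partial\xi_j}\,\xi_{j+1}
+\sum_{j=1}^{i-1}\frac{\partial\alpha_{i-1}}{\partial\hat\theta_j}\,
(r_jz_j^2\Phi_j-\sigma_j\hat\theta_j).
\]
Read in the order $i=1,\dots,n$, these formulas define $z_i$, $\Phi_i$ and
$\alpha_i$ as smooth functions on $\Omega$ that involve only $\bar x_i$,
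$\hat\theta_1,\dots,\hat\theta_i$ and $\xi_0,\dots,\xi_i$.

\begin{remark}
This is the controller of \citet[Section~4]{jgz} for $n=2$ and of their Section~5
for $n\ge3$. Their $e_i$ is our $z_i$ for $i\ge2$. We have corrected three evident
misprints: a pair of parentheses missing from $\mu_2$ in their Section~5, the index
of $\alpha_{n-1}$ in $\Phi_n$, and surplus dots on $\eta_u,\eta_l$ in
$\Delta\alpha_1$.
\end{remark}

\section{Main Results}

\subsection{Closed-loop Solutions}\label{sol}

We use Carath\'eodory's theorem \citep[\S10, Theorem~XX]{walter}. Let $D$ be
relatively open in $[0,\infty)\times\mathbb R^N$. Let $F(t,X)$ be measurable in
$t$, continuous in $X$, and bounded on compact subsets of $D$. Then
$\dot X=F(t,X)$ has a locally absolutely continuous solution from each point of
$D$, each solution extends forward to a maximal one, and the graph of a maximal
solution lies in no compact subset of $D$.

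For constant $u$, this applies to \eqref{plant} and \eqref{adapt} on
$D=\{(t,x,\hat\theta):t\ge0,\ (\xi(t),x,\hat\theta)\in\Omega\}$, which contains the
initial point by \eqref{spp}. From $t_k$, follow a maximal solution with
$u=v(t_k)$ until the next event, if there is one, and repeat. We call any
trajectory so obtained a \emph{closed-loop solution}, and write $[0,t_f)$ for its
interval of definition. Either there are infinitely many events and
$t_f=\lim t_k$, or the last piece is a maximal solution. Since $v$ is continuous,
\eqref{ces} and \eqref{thr} give
\begin{equation}\label{hold}
|u-v|\le\bar p\ \text{ on }[0,t_f),\qquad |v(t_{k+1})-v(t_k)|\ge\up .
\end{equation}

\subsection{Stability Analysis}

Fix a closed-loop solution and let $\ug=\min_i\ug_i$. Relations involving time
derivatives hold almost everywhere on $[0,t_f)$.

\medskip\noindent\textbf{Step 1: The errors.}
Set $z_{n+1}=u-v$, so that $x_{i+1}=\alpha_i+z_{i+1}$ for all $i\le n$. By
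\eqref{plant}, \eqref{z} and \eqref{ctrl},
\begin{align*}
\dot z_1&=-g_1(c_1+\hat\theta_1\Phi_1)z_1+\mu_1g_1z_2+\mu_1(f_1-\dot y_d)+\mu_2,\\
\dot z_i&=-g_i(c_i+\hat\theta_i\Phi_i)z_i+g_iz_{i+1}+f_i-\dot\alpha_{i-1}
\qquad(2\le i\le n).
\end{align*}
Multiply row $i$ by $z_i$ and add, counting the product $g_i\zeta_iz_{i+1}$ in row
$i+1$ when $i<n$. With $z=(z_1,\dots,z_n)$, this gives the identity
\begin{equation}\label{id}
\frac{d}{dt}\frac{|z|^2}2
=\sum_{i=1}^n\big[-g_i(c_i+\hat\theta_i\Phi_i)z_i^2+z_iw_i\big],
\end{equation}
where, by the chain rule for $\dot\alpha_{i-1}$,
\begin{equation}\label{w}
\begin{aligned}
w_1&=\mu_1f_1-\mu_1\dot y_d+\mu_2,\\
w_i&=f_i+g_{i-1}\zeta_{i-1}-\sum_{j<i}\big[a_{ij}f_j+g_ja_{ij}x_{j+1}\big]
-\Delta\alpha_{i-1}+\kappa_ig_n(u-v)\quad(2\le i\le n).
\end{aligned}
\end{equation}

Compare \eqref{w} with \eqref{Phi}, and let
$B=\max_j\{1,b_j,\bar g_j,\bar g_n\bar p\}$. Each $w_i$ has at most $2n+2$ terms.
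By Assumptions~\ref{a2}--\ref{a3} and \eqref{hold}, the square of each term is at
most $B^2$ times the term in the same position in $\Phi_i$. By Cauchy--Schwarz,
$w_i^2\le M\Phi_i$ with $M=(2n+2)B^2$, and so
\[
z_iw_i\le\sqrt{Mz_i^2\Phi_i}\le\ug z_i^2\Phi_i+\frac M{4\ug}.
\]
Moreover $\hat\theta_i\ge0$, because $e^{\sigma_it}\hat\theta_i$ is nondecreasing by
\eqref{adapt}. We may therefore replace $g_i$ by $\ug$ in \eqref{id}, and obtain
\begin{equation}\label{key}
\frac{d}{dt}\frac{|z|^2}2
\le-\ug\sum_{i=1}^n\big[c_iz_i^2+(\hat\theta_i-1)z_i^2\Phi_i\big]+\frac{nM}{4\ug}.
\end{equation}

\medskip\noindent\textbf{Step 2: The gains.}
Define
\[
V=\frac{|z|^2}2+\sum_{i=1}^n\frac{\ug}{2r_i}(\hat\theta_i-1)^2 .
\]
By \eqref{adapt}, differentiating the sum cancels every term of \eqref{key} that
contains $\Phi_i$. Since $2\hat\theta_i(\hat\theta_i-1)\ge(\hat\theta_i-1)^2-1$,
\begin{equation}\label{V}
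\dot V\le-\ug\sum_{i=1}^n\Big[c_iz_i^2
+\frac{\sigma_i}{r_i}\hat\theta_i(\hat\theta_i-1)\Big]+\frac{nM}{4\ug}
\le-\nu V+\varepsilon,
\end{equation}
where $\nu=\min_i\{2\ug c_i,\sigma_i\}>0$ and
$\varepsilon=nM/(4\ug)+\sum_i\ug\sigma_i/(2r_i)$.

\medskip
The theorem of \citet{jgz} now follows by compactness.

\begin{theorem}\label{main}
Let the plant \eqref{plant}, of order $n\ge2$, satisfy
Assumptions~\ref{a1}--\ref{a3}. Take any $x(0)\in\mathbb R^n$, any $T>0$, and any
auxiliary functions as in Definition~\ref{d2}. Apply the controller
\eqref{z}--\eqref{Phi}, with any $c_i,r_i,\sigma_i>0$ and $\hat\theta_i(0)\ge0$,
through the scheme \eqref{ces}. Then a closed-loop solution exists, and every
closed-loop solution is defined on $[0,\infty)$ and has the following properties.
\begin{enumerate}[(i)]
\item $-E_l(t)<e_1(t)<E_u(t)$ for all $t\ge0$. In particular,
$-e_l(t)<e_1(t)<e_u(t)$ for all $t\ge T$, which solves the Entry Capture Problem.
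\item The signals $x_i$, $z_i$, $\hat\theta_i$, $\dot{\hat\theta}_i$, $\alpha_i$,
$\Phi_i$, $\mu_1$, $\mu_2$, $v$ and $u$ are bounded.
\item The inter-event times $t_{k+1}-t_k$ have a positive lower bound, so there is
no Zeno behavior.
\end{enumerate}
\end{theorem}

\begin{proof}
Solutions were constructed in Section~\ref{sol}. Along any of them, \eqref{V} gives
$V\le\max\{V(0),\varepsilon/\nu\}$ on $[0,t_f)$. Hence $(\xi,z,\hat\theta)$ stays in
a compact set on which $E_u+E_l\ge2\delta\rho_\infty$. Solving \eqref{z} for $x$
gives
\[
x_1=y_d+\frac{e^{z_1}E_u-E_l}{1+e^{z_1}},\qquad
x_{i+1}=z_{i+1}+\alpha_i(\xi,\bar x_i,\hat\theta)\quad(i<n).
\]
These formulas express $\chi$ as a continuous function of $(\xi,z,\hat\theta)$ on
that set. Its values lie in $\Omega$, because the fraction is strictly between
$-E_l$ and $E_u$. Therefore $\chi(t)$ stays in a compact set $K\subset\Omega$.

Apart from $u$, the signals in (ii) are continuous functions of $\chi\in K$, and $u$
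takes only values of $v$. So all of them are bounded on $[0,t_f)$. By
\eqref{plant}, \eqref{adapt} and the Lipschitz property of $\xi$, so is $\dot\chi$.
The gradient of $\alpha_n$ is bounded on $K$, and hence $v=\alpha_n(\chi)$ is
Lipschitz in time, with some constant $L>0$. Now \eqref{hold} gives
$t_{k+1}-t_k\ge\up/L$.

If $t_f$ were finite, there would thus be finitely many events. The last piece would
be a maximal solution with graph in the compact set
$\{(t,x,\hat\theta):0\le t\le t_f,\ (\xi(t),x,\hat\theta)\in K\}\subset D$, which is
impossible. So $t_f=\infty$, and (ii) and (iii) hold. Finally, (i) holds because
$\chi(t)\in\Omega$ for all $t$, and $E_u=e_u$, $E_l=e_l$ for $t\ge T$.
\end{proof}

\begin{remark}\label{ext}
Three features of the argument can be read off from Step~1.
\begin{enumerate}[(i)]
\item \textbf{(No parameter is estimated)} \citet{jgz} regard $\hat\theta_i$ as an
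estimate of $\theta_i=\max\{1,b_1^2,\dots,b_i^2\}$. Here the $b_j$ enter only the
additive constant in \eqref{key}. The size of that constant does not matter, since
any finite bound on $z_1$ enforces the performance constraint. This is why all the
uncertain terms can be bounded together.
\item \textbf{(Adaptation can be switched off)} Replace \eqref{adapt} by
$\hat\theta_i\equiv1$, and drop the second sum in $\Delta\alpha_{i-1}$ accordingly.
Then \eqref{key} bounds $z$ directly, Step~2 is not needed, and the rest of the
proof of Theorem~\ref{main} is unchanged.
\item \textbf{(Matched disturbances)} Add a bounded measurable $d(t)$ to the last
equation of \eqref{plant}. The last term of $w_n$ becomes $g_n(u-v)+d$, and no other
term of \eqref{w} changes. Theorem~\ref{main} still holds, with $\bar g_n\bar p$
replaced by $\bar g_n\bar p+\sup|d|$ in the definition of $B$.
\end{enumerate}
\end{remark}

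\section{Illustrative Example}

We report no new simulations, but check the hypotheses for the second-order plant
simulated by \citet{jgz}:
\begin{align*}
f_1&=x_1^2+0.1\cos(0.5x_1), & g_1&=5+0.5\sin x_1,\\
f_2&=4x_1x_2+x_1e^{-|x_2|}+0.05\sin(x_1x_2), & g_2&=3+0.2\cos(x_1x_2),
\end{align*}
with $y_d=\sin(0.5t)$. The assumptions hold with $\phi_1=1+x_1^2$, $b_1=1$,
$\phi_2=1+x_1^2+x_2^2$, $b_2=3$, $\ug=2.8$, $\bar g_1=5.5$ and $\bar g_2=3.2$. Their
three-bit code has the thresholds $0.3$, $0.8$, $2$ and $4.8$.

\textbf{(Case I)} Without disturbance, Theorem~\ref{main} applies to every initial
state, with $B=\bar g_2\bar p=15.36$.

\textbf{(Case II)} Their second experiment adds $d(t)=2\cos(0.5t)$ to $\dot x_2$ for
$5\le t\le10$. This case lies outside the statement of their theorems. It is covered
by Remark~\ref{ext}(iii), with $B=17.36$.

\section{Conclusion}

Under Assumptions~\ref{a1}--\ref{a3}, the stability theorem for the CEC of
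\citet{jgz} has been derived, for every order $n\ge2$, from the bound
$w_i^2\le M\Phi_i$ and a Lyapunov function centered at $\hat\theta_i=1$. Entry
capture, boundedness, global existence and a positive dwell time all follow from the
resulting compact set. The dwell time obtained in this way depends on the initial
condition and is not explicit. Turning it into a usable bound on the bit rate
remains to be done.

\begin{thebibliography}{99}

\bibitem[Bechlioulis and Rovithakis(2008)]{br08}
Bechlioulis, C.~P. and Rovithakis, G.~A. (2008). Robust adaptive control of feedback
linearizable MIMO nonlinear systems with prescribed performance. \emph{IEEE Trans.
Automat. Control} 53(9), 2090--2099.

\bibitem[Bechlioulis and Rovithakis(2014)]{br14}
Bechlioulis, C.~P. and Rovithakis, G.~A. (2014). A low-complexity global
approximation-free control scheme with prescribed performance for unknown pure
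feedback systems. \emph{Automatica} 50(4), 1217--1226.

\bibitem[Hou et~al.(2015)]{hou}
Hou, M., Deng, Z. and Duan, G. (2015). Adaptive control of uncertain pure-feedback
nonlinear systems. arXiv:1509.01337.

\bibitem[Hua et~al.(2025)]{hua}
Hua, C., Wang, B., Li, H. and Ning, P. (2025). Global full-state prescribed
performance control of nonlinear systems with dead-zone and 1-bit-triggered input.
\emph{IEEE Trans. Circuits Syst. I} 72(9), 5046--5056.

\bibitem[Ioannou and Kokotovi\'c(1984)]{ik}
Ioannou, P.~A. and Kokotovi\'c, P.~V. (1984). Instability analysis and improvement of
robustness of adaptive control. \emph{Automatica} 20(5), 583--594.

\bibitem[Ji et~al.(2024)]{jgz}
Ji, R., Ge, S.~S. and Zhao, K. (2024). Coded event-triggered control for nonlinear
systems. arXiv:2405.07478.

\bibitem[Karafyllis and Krsti\'c(2023)]{kk23}
Karafyllis, I. and Krsti\'c, M. (2023). Deadzone-adapted disturbance suppression
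control for global practical IOS and zero asymptotic gain to matched uncertainties.
arXiv:2311.07938.

\bibitem[Karafyllis and Krsti\'c(2024)]{kk24}
Karafyllis, I. and Krsti\'c, M. (2024). Global stability notions to enhance the rigor
and robustness of adaptive control. arXiv:2410.16691.

\bibitem[Krsti\'c et~al.(1995)]{kkk}
Krsti\'c, M., Kanellakopoulos, I. and Kokotovi\'c, P.~V. (1995). \emph{Nonlinear and
Adaptive Control Design}. Wiley, New York.

\bibitem[Schaa and Berger(2026)]{sb}
Schaa, J. and Berger, T. (2026). Event-triggered funnel control for output reference
tracking of unknown nonlinear systems. arXiv:2610.22153.

\bibitem[Tabuada(2007)]{tabuada}
Tabuada, P. (2007). Event-triggered real-time scheduling of stabilizing control
tasks. \emph{IEEE Trans. Automat. Control} 52(9), 1680--1685.

\bibitem[Walter(1998)]{walter}
Walter, W. (1998). \emph{Ordinary Differential Equations}. Springer, New York.

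\bibitem[Willems and Byrnes(1984)]{wb}
Willems, J.~C. and Byrnes, C.~I. (1984). Global adaptive stabilization in the absence
of information on the sign of the high frequency gain. In \emph{Analysis and
Optimization of Systems}, Lecture Notes in Control and Information Sciences 62,
Springer, 49--57.

\bibitem[Xing et~al.(2017)]{xing17}
Xing, L., Wen, C., Liu, Z., Su, H. and Cai, J. (2017). Event-triggered adaptive
control for a class of uncertain nonlinear systems. \emph{IEEE Trans. Automat.
Control} 62(4), 2071--2076.

\bibitem[Xing et~al.(2019)]{xing19}
Xing, L., Wen, C., Liu, Z., Su, H. and Cai, J. (2019). Event-triggered output
feedback control for a class of uncertain nonlinear systems. \emph{IEEE Trans.
Automat. Control} 64(1), 290--297.

\end{thebibliography}

\end{document}
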